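# A Sharp Centerpoint Theorem for Horospherical Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chang and Mostajeran proved that every probability measure on a $d$-dimensional Hadamard manifold has a point of horospherical depth at least $1/(d+1)$. We show that under uniformly negative curvature this decay with the dimension is caused only by mass concentrated in a single ball, and we find the exact trade-off. If the manifold is $\delta$-hyperbolic and no ball of radius $8\delta$ has mass above $q$, then some point has depth at least
$$\max\Big\{\frac1{d+1},\ \frac12-\frac{d-1}{2d}\,q\Big\}.$$
This value is attained for every $q\in(0,1]$ on every such manifold, and a bound of this form characterizes Gromov hyperbolicity. The inequality extends to singular CAT(0) spaces. Under a negative upper curvature bound we also obtain dimension-free estimates at all scales, and we prove that the Busemann median of every probability measure has breakdown point exactly $1/2$. On symmetric spaces of higher rank, the smallest breakdown point is exactly $1/(d+1)$.

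## 1. Introduction

### 1.1. The Euclidean benchmark

Rado's centerpoint theorem [16] gives every probability measure on $\mathbb R^d$ a point of Tukey depth at least $1/(d+1)$. Equal masses near the vertices of a simplex show that the constant is optimal. The same constant bounds the breakdown point of the Tukey median from below [4]. Both guarantees become weak in high dimension. Assuming that the measure is spread out does not help, because Tukey depth is invariant under dilations.

### 1.2. The problem on manifolds and related work

On a Hadamard manifold $X$, with visual boundary $\partial X$ and Busemann functions $B_\xi$, Jiang, Chang and Mostajeran [11] introduced the *horospherical depth*
$$D(z;\mathbb P)=\inf_{\xi\in\partial X}\mathbb P\{x:B_\xi(x)\ge B_\xi(z)\}.$$
The *Busemann median* $\mu_*(\mathbb P)$ is its set of maximizers, and $D_*(\mathbb P)$ is its supremum. Their centerpoint theorem [11, Theorem 5.4] states that $D_*(\mathbb P)\ge1/(d+1)$. They deduce a breakdown point of at least $1/(d+2)$, and they ask for the optimal breakdown point and for an extension to singular spaces [11, Section 10.3].

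Their proof compares $D$ with the depth defined by tangent halfspaces, for which Rusciano [18] had obtained the constant $1/(d+1)$. Centerpoints for totally geodesic halfspaces of $\mathbb H^d$ also appear in [9]. Louvet and Paindaveine [13] recently derived centerpoint bounds for metric halfspaces from Helly numbers. These constants do not depend on the spread of the measure.

The fraction one half is familiar in coarse hyperbolic geometry. For example, Chepoi, Dragan and Vaxès [3] find a ball of radius $O(\delta)$ that intercepts half of the traffic in a $\delta$-hyperbolic network, and they prove Helly theorems in which sets are enlarged by a bounded amount. Such enlargements do not control $D$. A thin layer between two horospheres is unbounded, and it can carry all the mass of a widely spread measure.

### 1.3. Horoballs compared with halfspaces

Small maximal depth is witnessed by at most $d+1$ heavy horoballs with no common point. Each point misses at least one of them, and this count gives $1/(d+1)$. In a hyperbolic space, two horoballs can overlap far away only if they point in nearly the same direction. We use this to weight the horoballs so that every point outside one ball is covered by at most half of the total weight, while no weight falls below $1/(2d)$. Integrating the weighted count gives the exact bound.

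### 1.4. Main contributions and scope

Define the concentration function of $\mathbb P$ and the function $\Phi_d$ by
$$Q_{\mathbb P}(R)=\sup_{z\in X}\mathbb P\big(\overline B(z,R)\big),\qquad \Phi_d(q)=\max\Big\{\frac1{d+1},\ \frac12-\frac{d-1}{2d}\,q\Big\}.$$

Our main result is the inequality $D_*(\mathbb P)\ge\Phi_d(Q_{\mathbb P}(8\delta))$ on $\delta$-hyperbolic spaces (Theorem 4.1). It is optimal on each hyperbolic Hadamard manifold, and it fails at every radius on all other Hadamard manifolds (Theorem 4.2).

Second, we prove dimension-free bounds that remain informative at small scales (Theorem 5.1). For instance, every density bounded by $1$ on $\mathbb H^{20}$ has a point of depth above $0.48$, where the bound of [11] is $1/21$.

Third, we determine the breakdown point under a negative upper curvature bound, and its worst case on symmetric spaces of higher rank (Theorem 6.1). No lower bound in the paper needs a regularity assumption on $\mathbb P$, apart from the application to bounded densities.

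**Table 1.** Summary of the results.

| Quantity | Geometry | Bound in [11] | This paper |
|---|---|---|---|
| Maximal depth | $\delta$-hyperbolic | $\ge1/(d+1)$ | $\ge\Phi_d(Q_{\mathbb P}(8\delta))$, sharp |
| Maximal depth | curvature $\le-1$ | $\ge1/(d+1)$ | $\ge\frac12(1-Q_{\mathbb P}(\operatorname{arsinh}1))$ |
| Breakdown point | curvature $\le-1$ | $\ge1/(d+2)$ | $=1/2$ for every $\mathbb P$ |
| Breakdown point | symmetric, rank $\ge2$ | $\ge1/(d+2)$ | $\ge1/(d+1)$, sharp |

### 1.5. Organization

Section 2 fixes notation. Section 3 describes maximal depth through finite families of horoballs. Section 4 contains the centerpoint theorem, Section 5 the dimension-free bounds, and Section 6 the breakdown results. Section 7 discusses what remains open. Complete proofs are in the appendices.

## 2. Busemann functions, horoballs, and hyperbolicity

### 2.1. Busemann functions and depth

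Throughout, $X$ is a proper CAT(0) space of covering dimension $1\le d<\infty$ in which every segment extends to a line. This includes all Hadamard manifolds and phylogenetic tree spaces [1]. Distances are written $|xy|$, geodesics have unit speed, and $\mathbb P$ is a Borel probability measure.

Let $\gamma_{z,\xi}$ be the ray from $z$ to $\xi\in\partial X$, and put
$$b_{\xi,z}(x)=B_\xi(x)-B_\xi(z)=\lim_{t\to\infty}\big(|x\,\gamma_{z,\xi}(t)|-t\big),$$
$$U_{\xi,z}=\{b_{\xi,z}<0\},\qquad H^+_{\xi,z}=X\setminus U_{\xi,z}.$$
Thus $D(z;\mathbb P)=\inf_\xi\mathbb P(H^+_{\xi,z})$.

We use the following facts from [2, Chapter II.8]. The space $X\cup\partial X$ is compact and metrizable. The function $b_{\xi,z}(x)$ is continuous in $(\xi,z,x)$. It is convex and $1$-Lipschitz in $x$, and it decreases at unit rate along every ray to $\xi$. The expression in the limit is nonincreasing in $t$, so
$$B(\gamma_{z,\xi}(t),t)\subset U_{\xi,z}\qquad(t>0).\tag{1}$$
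Applying (1) to a ray from $z$ through any other point $o$ gives
$$D(z;\mathbb P)\le\mathbb P\{x:|ox|\ge|oz|\}.\tag{2}$$
The depth is an infimum of upper semicontinuous functions of $z$. Together with (2), this shows that $\mu_*(\mathbb P)$ is nonempty and compact when $D_*(\mathbb P)>0$.

On a manifold, let $v=\dot\gamma_{z,\xi}(0)$. The gradient of $b_{\xi,z}$ at $z$ is $-v$ [7], so convexity gives
$$b_{\xi,z}(\exp_zw)\ge-\langle v,w\rangle\qquad(w\in T_zX).\tag{3}$$

We also use Helly's theorem in the following form [10, Theorem 1.1]; see also [12]. *If finitely many convex subsets of $X$ have empty intersection, then at most $d+1$ of them already have empty intersection.*

### 2.2. Hyperbolicity

Write $(x|y)_z=\frac12(|zx|+|zy|-|xy|)$. The space is *$\delta$-hyperbolic* if
$$(x|y)_z\ge\min\{(x|w)_z,(w|y)_z\}-\delta\qquad\text{for all }x,y,z,w,\tag{4}$$
and *hyperbolic* if this holds for some finite $\delta$.

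For $\kappa>0$, every CAT($-\kappa^2$) space satisfies (4) with $\delta=\kappa^{-1}\log2$ [15, Theorems 4.2 and 5.1]. This covers Hadamard manifolds with $\operatorname{Sec}\le-\kappa^2$. By a theorem of Gromov, a geodesic space is hyperbolic if all its asymptotic cones, with arbitrary base points and scales, are real trees [6, §2.A], [5, Chapter 11].

## 3. Maximal depth and balanced families

The next notion is a horospherical version of the coverings by halfspaces used to recognize Tukey medians [4, 17].

**Definition 3.1.** Open horoballs $U_i=U_{\xi_i,z}$, $1\le i\le n$, form a *balanced family at $z$* if $\bigcap_iU_i=\varnothing$. For such a family we write $b_i=b_{\xi_i,z}$.

**Proposition 3.2.**

1. *Every balanced family satisfies $D_*(\mathbb P)\le1-\min_i\mathbb P(U_i)$.*
2. *If $D_*(\mathbb P)<\alpha<1$, there are at most $d+1$ closed horoballs with empty intersection, each of mass greater than $1-\alpha$.*
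3. *If moreover $X$ is hyperbolic, there is a balanced family with $n\le d+1$ and $\mathbb P(U_i)>1-\alpha$ for all $i$.*

On a hyperbolic space, bounding $D_*$ therefore amounts to bounding the overlap within a balanced family. Two consequences of convexity will be needed.

**Lemma 3.3.** *Let $U_1,\dots,U_n$ be balanced at $z$.*

1. *Every ray from $z$ is disjoint from some $U_j$.*
2. *There are $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ib_i\ge0$ on $X$.*

## 4. The sharp centerpoint theorem

### 4.1. The lower bound

**Theorem 4.1 (Centerpoint).** *Every Borel probability measure on $X$ satisfies $D_*(\mathbb P)\ge1/(d+1)$. If $X$ is $\delta$-hyperbolic, then also*
$$D_*(\mathbb P)\ \ge\ \frac12-\frac{d-1}{2d}\,Q_{\mathbb P}(8\delta).\tag{5}$$

The first assertion extends [11, Theorem 5.4] to singular spaces, by the classical deduction from Helly's theorem. The new content is (5). For $d\ge2$ it is strictly stronger whenever $Q_{\mathbb P}(8\delta)<d/(d+1)$. When $\operatorname{Sec}\le-\kappa^2$, the radius can be taken to be $8\kappa^{-1}\log2$ in every dimension.

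*Proof sketch.* Take a balanced family at $z$, and call two members adjacent if they meet outside $\overline B(z,8\delta)$. Hyperbolicity produces two members with no common neighbor. Give every other member weight $1/(2d)$, and divide the remaining weight between these two so that each clique has weight at most $1/2$. A point outside the ball is then covered with weight at most $1/2$, and a point inside with weight at most $1-1/(2d)$. See Appendix C. ∎

### 4.2. Optimality and the role of hyperbolicity

For $R>0$ and $0<q\le1$, the best centerpoint constant under a concentration constraint is
$$c_X(R,q)=\inf\{D_*(\mathbb P):Q_{\mathbb P}(R)\le q\}.$$

**Theorem 4.2.** *Let $X$ be a $d$-dimensional Hadamard manifold.*

1. *For all $R$ and $q$, some finitely supported $\mathbb P$ has $Q_{\mathbb P}(R)\le q$ and $D_*(\mathbb P)\le\Phi_d(q)$. Hence, if $X$ is $\delta$-hyperbolic,*
$$c_X(R,q)=\Phi_d(q)\qquad\text{for all }R\ge8\delta,\ 0<q\le1.$$
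2. *If $X$ is not hyperbolic, then $c_X(R,q)\le1/3$ for all $R$ and $q$.*
3. *If $X$ splits isometrically as $\mathbb R\times Y$, then $c_X(R,q)=1/(d+1)$ for all $R$ and $q$.*

Since $\Phi_d(1/3)>1/3$, the theorem yields a dichotomy.

**Corollary 4.3.** *For a Hadamard manifold $X$, the following are equivalent:*

1. *$X$ is hyperbolic;*
2. *$c_X(R,\cdot)=\Phi_d$ for some $R$;*
3. *$c_X(R,q)>1/3$ for some $R$ and $q$.*

**Remark (Tangent halfspaces).** The comparison with tangent depth used in [11] cannot give (5). In the Klein model of $\mathbb H^d$, tangent depth is ordinary Tukey depth. Spread mass $1/(d+1)$ along each open ray from the center toward a vertex of a regular simplex. The maximal Tukey depth is $1/(d+1)$, while $Q_{\mathbb P}(R)$ can be made arbitrarily small.

## 5. Dimension-free bounds under negative curvature

A curvature bound also gives information below the scale $8\delta$.

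**Theorem 5.1.** *If $X$ is CAT($-\kappa^2$) with $\kappa>0$, then*
$$D_*(\mathbb P)\ge\tfrac12\big(1-Q_{\mathbb P}(\kappa^{-1}\operatorname{arsinh}1)\big),\tag{6}$$
$$D_*(\mathbb P)\ge\tfrac12\inf_{z\in X}\int_X\big(1-e^{-\kappa|zx|}\big)\,\mathbb P(\mathrm dx).\tag{7}$$

In real hyperbolic space these bounds have the following consequences. Let $\omega_d$ be the volume of the Euclidean unit ball.

**Corollary 5.2.** *Let $X=\mathbb H^d$ with $d\ge2$.*

1. *If $\mathbb P$ has a density bounded by $M$ with respect to volume, then $D_*(\mathbb P)\ge\frac12(1-M\omega_d)$.*
2. *For $R>0$, put $\sigma=\max\{1/(d+1),\min\{R,1\}\}$. Then $\sigma/8\le c_X(R,1/2)\le2\sigma$.*

Since $\omega_d$ decays faster than any exponential, the bound in part (1) tends to $1/2$ even when $M$ grows exponentially in $d$. Part (2) describes, up to absolute constants, how the Euclidean value $1/(d+1)$ returns as the scale shrinks.

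## 6. Robustness

We use the breakdown points of [11, Section 7.3]. Consider contaminations $\mathbb P_n=(1-\varepsilon)\mathbb P+\varepsilon\mathbb Q_n$ by arbitrary probability measures $\mathbb Q_n$, and medians $z_n\in\mu_*(\mathbb P_n)$. The number $\varepsilon_{\rm bd}(\mathbb P)$ is the infimum of those $\varepsilon$ for which $z_n$ can tend to infinity. The number $\varepsilon^\xi_{\rm bd}(\mathbb P)$ is the infimum of those $\varepsilon$ for which $z_n$ can tend to $\xi\in\partial X$.

**Theorem 6.1 (Breakdown point).**

1. *For all $\mathbb P$ and $\xi$, one has $1/(d+1)\le\varepsilon_{\rm bd}(\mathbb P)\le\varepsilon^\xi_{\rm bd}(\mathbb P)\le1/2$.*
2. *If $X$ is CAT($-\kappa^2$) with $\kappa>0$, then $\varepsilon_{\rm bd}(\mathbb P)=\varepsilon^\xi_{\rm bd}(\mathbb P)=1/2$ for all $\mathbb P$ and $\xi$.*
3. *If $X$ is a symmetric Hadamard manifold of rank at least two, then some measure on $d$ points has $\varepsilon_{\rm bd}(\mathbb P)=1/(d+1)$.*

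The lower bound in part (1) follows the argument of Donoho and Gasko [4]. Part (2) needs a different idea, because $D_*(\mathbb P)$ may be as small as $1/(d+1)$. We compare an escaping median with a suitable fixed point $m$. In directions near the escape direction, the upper halfspace at $m$ contains almost all of $\mathbb P$. In the other directions, it contains the upper halfspace of the escaping median and a fixed amount of additional mass.

## 7. Discussion

### 7.1. Rank one and higher rank

The two model spaces of [11] lie at opposite extremes. On $\mathbb H^d$, and on every rank-one symmetric space of noncompact type, the large-scale centerpoint constant is $\Phi_d(q)$ and the breakdown point is always $1/2$.

The space of $p\times p$ positive-definite matrices, $p\ge2$, has higher rank and splits off a line through the log-determinant. There Theorems 4.2(3) and 6.1 show that $1/(d+1)$ is the exact worst case for both questions.

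### 7.2. Open problems

**The threshold radius.** We do not claim that $8\delta$ is the least radius for which $c_X(R,\cdot)=\Phi_d$. On $\mathbb H^d$, Corollary 5.2 shows that the least radius stays bounded away from zero as $d\to\infty$.

**Higher rank without a Euclidean factor.** For these symmetric spaces our results give only $1/(d+1)\le c_X(R,q)\le1/3$. The exact value for large $R$ and small $q$ remains open.

## Appendix A. Useful lemmas

**Lemma A.1.** *Let $X$ be $\delta$-hyperbolic.*

1. *Let $\xi,\eta,\zeta\in\partial X$, not necessarily distinct. If neither $U_{\xi,z}\cap U_{\eta,z}$ nor $U_{\eta,z}\cap U_{\zeta,z}$ is contained in $\overline B(z,8\delta)$, then the ray $\gamma_{z,\xi}$ meets $U_{\zeta,z}$.*
2. *Two horoballs with distinct centers have bounded intersection.*

*Proof.* All rays and Gromov products are based at $z$. Two rounds of (4) give
$$(x_0|x_4)\ge\min_{1\le i\le4}(x_{i-1}|x_i)-2\delta.\tag{8}$$
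By the definition of $b_{\xi,z}$,
$$\lim_{T\to\infty}(x|\gamma_\xi(T))=\tfrac12\big(|zx|-b_{\xi,z}(x)\big).\tag{9}$$

(1) Choose $x$ in the first intersection and $x'$ in the second, both outside the ball. The limits (9) for the pairs $(x,\xi)$, $(x,\eta)$, $(x',\eta)$, $(x',\zeta)$ all exceed $4\delta$. Choose $t>2\delta$ such that they all exceed $t+2\delta$. Applying (8) to
$$\gamma_\xi(T),\ x,\ \gamma_\eta(T),\ x',\ \gamma_\zeta(T)$$
gives $(\gamma_\xi(T)|\gamma_\zeta(T))\ge t$ for large $T$.

Put $y=\gamma_\xi(t)$. For $T\ge t$ we have $(y|\gamma_\xi(T))=t$, so (4) gives $(y|\gamma_\zeta(T))\ge t-\delta$ for large $T$. By (9), $b_{\zeta,z}(y)\le2\delta-t<0$.

(2) Suppose that $\{b_{\xi,z}\le c\}\cap\{b_{\zeta,z}\le c\}$ is unbounded. Given $t>0$, choose $x$ in this set with $|zx|>2t+c$. For large $T$, apply (8) and (9) to
$$\gamma_\xi(t),\ \gamma_\xi(T),\ x,\ \gamma_\zeta(T),\ \gamma_\zeta(t).$$
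This gives $(\gamma_\xi(t)|\gamma_\zeta(t))\ge t-2\delta$, that is, $|\gamma_\xi(t)\gamma_\zeta(t)|\le4\delta$. Since $t$ is arbitrary, $\xi=\zeta$. ∎

The next lemma is a standard form of hyperbolic comparison.

**Lemma A.2.** *Let $X$ be CAT($-1$), and let $f$ be a positive linear combination of functions $e^{B_\xi}$, restricted to a geodesic. For $t>0$,*
$$f(t)\ge f(0)\cosh t+f'(0+)\sinh t,\tag{10}$$
$$f(0)+f(t)\ge2\cosh(t/2)\,f(t/2).\tag{11}$$

*Proof.* In $\mathbb H^2$, the hyperbolic cosine of the distance to a point solves $g''=g$ along geodesics. Hence, for a geodesic $\gamma$ and a point $p$ in $X$, comparison shows that $g(s)=\cosh|p\,\gamma(s)|$ satisfies
$$g(s)\sinh t\le g(0)\sinh(t-s)+g(t)\sinh s\qquad(0\le s\le t).$$
Take $p=\gamma_{o,\xi}(T)$, multiply by $2e^{-T}$, and let $T\to\infty$. The inequality passes to $e^{B_\xi}$, and by linearity to $f$. It is an equality at $s=0$, and differentiating there gives (10). Taking $s=t/2$ gives (11). ∎

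**Lemma A.3.** *Let $X$ be a Hadamard manifold and $v_1,\dots,v_d$ a basis of $T_zX$ consisting of unit vectors. Let $v_0$ be the unit vector in the direction of $-\sum_{i=1}^dv_i$, and let $\xi_i$ be the endpoint of the ray with direction $v_i$. Then the horoballs $U_i=U_{\xi_i,z}$, $0\le i\le d$, are balanced. Each open set $V_i=\bigcap_{j\ne i}U_j$ contains points arbitrarily close to $z$.*

*Proof.* By (3), a common point $\exp_zw$ would satisfy $\langle v_i,w\rangle>0$ for all $i$. This is impossible because a positive combination of the $v_i$ vanishes.

Any $d$ of the vectors are linearly independent. So for each $i$ there is $w$ with $\langle v_j,w\rangle=1$ for all $j\ne i$. Then $\exp_z(tw)\in V_i$ for small $t>0$. ∎

## Appendix B. Proofs in Section 3

### B.1. Proof of Proposition 3.2

**Part 1.** Given $y\in X$, choose $i$ with $y\notin U_i$. Then $H^+_{\xi_i,y}$ is disjoint from $U_i$, so $D(y;\mathbb P)\le1-\mathbb P(U_i)$.

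**Part 2.** Let $\mathcal F$ be the family of closed horoballs of mass greater than $1-\alpha$. For each $y$ there is $\xi$ with $\mathbb P(U_{\xi,y})>1-\alpha$. Then $\{b_{\xi,y}\le-s\}\in\mathcal F$ for small $s>0$. Hence $\bigcap\mathcal F=\varnothing$.

Fix $o\in X$ and $r>0$ with $\mathbb P(\overline B(o,r))>1-\alpha$. If $|oy|=r+1$, extend the segment from $y$ through $o$ to a ray with endpoint $\eta$. The horoball $\{b_{\eta,o}\le r\}$ contains $\overline B(o,r)$, so it belongs to $\mathcal F$, and it omits $y$.

By compactness, finitely many of these horoballs have an intersection $C$ that misses the sphere of radius $r+1$ about $o$. The set $C$ is closed and convex and contains $o$, so it is compact. Since $\bigcap\mathcal F=\varnothing$, finitely many further members of $\mathcal F$ have no common point in $C$. We obtain a finite subfamily with empty intersection, and Helly's theorem reduces it to at most $d+1$ members.

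**Part 3.** Write these horoballs as $\{h_i\le0\}$, where $h_i=B_{\xi_i}-t_i$. Their centers are not all equal, because concentric horoballs are nested and nonempty. By Lemma A.1(2), $F=\max_ih_i$ has compact sublevel sets. It therefore attains its minimum at some $z$, and $F(z)>0$.

Keep only the indices with $h_i(z)=F(z)$. For these, $\{h_i\le0\}\subset U_{\xi_i,z}$, which gives the mass bound. If the corresponding $U_{\xi_i,z}$ had a common point $x$, then by convexity a short step from $z$ toward $x$ would decrease $F$. So they are balanced. ∎

### B.2. Proof of Lemma 3.3

(1) If a ray $\gamma$ from $z$ satisfies $\gamma(t_i)\in U_i$, convexity gives $\gamma((0,t_i])\subset U_i$. This cannot hold for every $i$.

(2) Consider
$$C=\{u\in\mathbb R^n:\text{some }x\in X\text{ has }b_i(x)<u_i\text{ for all }i\}.$$
This set is open and convex, and $0\notin C$. Hence there is $\lambda\ne0$ with $\langle\lambda,u\rangle\ge0$ on $C$. Since $C$ is stable under increasing coordinates, all $\lambda_i\ge0$. Normalize $\lambda$ and let $u_i\downarrow b_i(x)$. ∎

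## Appendix C. Proofs in Section 4

### C.1. Proof of Theorem 4.1

We may assume $D_*(\mathbb P)<1$. Fix $\alpha$ with $D_*(\mathbb P)<\alpha<1$. It suffices to prove both bounds with $\alpha$ in place of $D_*(\mathbb P)$.

The $n\le d+1$ horoballs of Proposition 3.2(2) cover each point at most $n-1$ times. Thus $n(1-\alpha)<n-1$, and $\alpha>1/(d+1)$.

Now let $X$ be $\delta$-hyperbolic. Take the balanced family $U_1,\dots,U_n$ at $z$ given by Proposition 3.2(3), and put $K=\overline B(z,8\delta)$.

**Step 1: splitting the family.** By Lemma 3.3(1), the ray $\gamma_{z,\xi_1}$ misses some $U_j$. Set
$$A=\{k:U_1\cap U_k\not\subset K\},\qquad A'=\{1,\dots,n\}\setminus A.$$
Lemma A.1(1), applied to $\xi_1,\xi_k,\xi_j$, shows that
$$U_k\cap U_j\subset K\qquad\text{for every }k\in A.\tag{12}$$
Horoballs are unbounded. Hence $1\in A$, and (12) forces $j\in A'$. In particular $|A|\le d$ and $|A'|\le d$.

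**Step 2: the weights.** Define
$$w_1=\frac12-\frac{|A|-1}{2d},\qquad w_j=\frac12-\frac{|A'|-1}{2d},\qquad w_k=\frac1{2d}\quad(k\ne1,j).$$
Every weight is at least $1/(2d)$, and each of $A$ and $A'$ has total weight $1/2$. Put $W=\sum_kw_k\mathbf 1_{U_k}$.

**Step 3: pointwise bounds.** Each point misses some $U_k$, so $W\le1-1/(2d)$ everywhere. For $x\notin K$ there are three cases.

- If $x\in U_1$, every $k$ with $x\in U_k$ lies in $A$. So $W(x)\le1/2$.
- If $x\in U_j$, every such $k$ lies in $A'$, by (12). So $W(x)\le1/2$.
- Otherwise $W(x)\le(n-2)/(2d)<1/2$.

Therefore $W\le\frac12+\frac{d-1}{2d}\mathbf 1_K$. Integrating,
$$1-\alpha<\sum_kw_k\,\mathbb P(U_k)\le\frac12+\frac{d-1}{2d}\,Q_{\mathbb P}(8\delta),$$
which proves (5). ∎

### C.2. Proof of Theorem 4.2

**Part 1.** The function $\Phi_d$ equals $1/(d+1)$ on $[d/(d+1),1]$, so we may assume $q\le d/(d+1)$. Put
$$\alpha=\frac12-\frac{d-1}{2d}\,q=\Phi_d(q),\qquad\alpha'=1-q-\alpha=\frac12-\frac{d+1}{2d}\,q\ge0.$$
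Fix an integer $N\ge1/q$, the length $L=2R+2$, and a unit vector $v\in T_zX$.

The points $y_k=\exp_z((2k-1)Lv)$, $1\le k\le N$, lie in the open horoball at $z$ with direction $v$. By continuity they lie in the open horoball with any direction close enough to $v$. Choose a basis $v_1,\dots,v_d$ of such unit vectors and apply Lemma A.3. Then $y_k\in U_1\cap\dots\cap U_d$.

Put $y'_k=\exp_z(2kLv_0)\in U_0$. For $1\le i\le d$, choose $p_i\in V_i$ with $|zp_i|<1$. Define
$$\mathbb P=\frac qd\sum_{i=1}^d\delta_{p_i}+\frac\alpha N\sum_{k=1}^N\delta_{y_k}+\frac{\alpha'}N\sum_{k=1}^N\delta_{y'_k}.$$
Comparing distances to $z$ shows that each $y_k$ and each $y'_k$ is more than $2R$ from every other atom. Hence $Q_{\mathbb P}(R)\le\max\{q,1/N\}=q$. Moreover,
$$\mathbb P(U_0)\ge q+\alpha'=1-\alpha,\qquad\mathbb P(U_i)\ge\frac{d-1}d\,q+\alpha=1-\alpha\quad(1\le i\le d).$$
Proposition 3.2(1) gives $D_*(\mathbb P)\le\alpha$. For $R\ge8\delta$, the matching lower bound is Theorem 4.1.

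**Part 2.** For a triple $a_1,a_2,a_3\in X$, let $r_i\ge0$ be the numbers with $r_i+r_j=|a_ia_j|$ for $i\ne j$. Put
$$s=\min_{x\in X}\max_i\big(|xa_i|-r_i\big).$$

*Step 1: $s$ is unbounded over all triples.* A minimizer $z$ satisfies $|a_iz|+|za_j|\le|a_ia_j|+2s$ for $i\ne j$. Suppose that $s$ were bounded. Asymptotic cones of $X$ are CAT(0), hence uniquely geodesic, and in each of them every triangle would have a point common to its three sides. All the cones would then be real trees, so $X$ would be hyperbolic.

We can therefore fix a triple with $s\ge R/q$, and a minimizer $z$.

*Step 2: a balanced family.* Let $m_{ij}$ be the point of $[a_i,a_j]$ at distance $r_i$ from $a_i$. All three terms $|za_i|-r_i$ equal $s$. Indeed, if the third were smaller, a short step toward $m_{12}$ would decrease the maximum, by convexity of the first two.

Let $v_i$ be the unit vector at $z$ pointing to $a_i$, and let $U_i$ be the open horoball at $z$ with this direction. By (3), a common point $\exp_zw$ of the $U_i$ would satisfy $\langle v_i,w\rangle>0$ for all $i$. A short step along $w$ would then decrease all three distances, which is impossible. So the family is balanced.

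*Step 3: the measure.* By (1), $U_i\supset B(a_i,r_i+s)$. Hence $U_i\cap U_j\supset B(m_{ij},s)$. For each of the three pairs, spread mass $1/3$ uniformly on a segment of length $2s$ centered at $m_{ij}$. The resulting measure satisfies $Q_{\mathbb P}(R)\le R/s\le q$ and $\mathbb P(U_i)\ge2/3$ for each $i$. Proposition 3.2(1) gives $D_*(\mathbb P)\le1/3$.

**Part 3.** Up to positive multiples and additive constants, the Busemann functions of $\mathbb R\times Y$ are the nonconstant functions $(t,y)\mapsto at+a'B_\eta(y)$ with $a\in\mathbb R$ and $a'\ge0$. Thus for $L>0$ the map $T_L(t,y)=(Lt,y)$ permutes the horoballs, and pushing forward by $T_L$ preserves maximal depth.

Using Lemma A.3, take an absolutely continuous $\mathbb P$ with mass $1/(d+1)$ in each $V_i$. Then $D_*(\mathbb P)\le1/(d+1)$ by Proposition 3.2(1). The first marginal of $\mathbb P$ has no atoms, so $Q_{(T_L)_\#\mathbb P}(R)\to0$ as $L\to\infty$. Hence $c_X(R,q)\le1/(d+1)$, and Theorem 4.1 gives equality. ∎

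## Appendix D. Proofs in Section 5

### D.1. Proof of Theorem 5.1

Rescale so that $\kappa=1$. As before, fix $D_*(\mathbb P)<\alpha<1$ and take the balanced family at $z$ from Proposition 3.2(3).

**Proof of (6).** Let $\gamma=\gamma_{z,\xi_1}$. By Lemma 3.3(1), some $b_j$ is nonnegative on $\gamma$. In particular $\xi_j\ne\xi_1$. Inequality (10) gives $e^{b_j(\gamma(t))}\ge\cosh t$, while $b_1(\gamma(t))=-t$. Hence $h=b_1+b_j\ge-\log2$ on $\gamma$.

For any $x$, the Lipschitz function $h$ is nonincreasing along $\gamma_{x,\xi_1}$. In a CAT($-1$) space, the distance from $\gamma_{x,\xi_1}(t)$ to the image of the asymptotic ray $\gamma$ tends to zero. So $h\ge-\log2$ on all of $X$, and
$$g:=\tfrac12\big(e^{b_1}+e^{b_j}\big)\ge e^{h/2}\ge1/\sqrt2.$$

By Lemma A.1(2), $g$ attains its minimum at some point $w$. Applying (10) along geodesics from $w$ gives $g(x)\ge\cosh|wx|/\sqrt2$. On $U_1\cap U_j$ we have $g<1$, and hence $\sinh|wx|<1$. Therefore
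$$1-2\alpha<\mathbb P(U_1\cap U_j)\le Q_{\mathbb P}(\operatorname{arsinh}1).$$
Letting $\alpha\downarrow D_*(\mathbb P)$ gives (6).

**Proof of (7).** The first-order count below is modeled on Minsker's lemma for the geometric median [14].

Take the weights $\lambda_i$ of Lemma 3.3(2). Fix $x\ne z$, and put $r=|zx|$ and $\tau=\tanh(r/2)$. Let $u_i\in[-1,1]$ be the initial derivative of $b_i$ along $[z,x]$. Since $\sum_i\lambda_ib_i$ is minimal at $z$, we have $\sum_i\lambda_iu_i\ge0$.

If $x\in U_i$, then (10) gives $1>\cosh r+u_i\sinh r$, that is, $u_i<-\tau$. Writing $\ell(x)=\sum_i\lambda_i\mathbf 1_{U_i}(x)$, we obtain $0\le-\tau\ell(x)+1-\ell(x)$. Hence
$$\ell(x)\le\frac1{1+\tau}=\frac{1+e^{-|zx|}}2.$$
This also holds at $x=z$. Integration gives $1-\alpha<\frac12\int(1+e^{-|zx|})\,\mathbb P(\mathrm dx)$, and (7) follows. ∎

### D.2. Proof of Corollary 5.2

(1) A ball of radius $R$ in $\mathbb H^d$ has volume
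$$d\,\omega_d\int_0^R\sinh^{d-1}t\,\mathrm dt\le\omega_d\sinh^dR.$$
Hence $Q_{\mathbb P}(\operatorname{arsinh}1)\le M\omega_d$, and (6) applies.

(2) If $Q_{\mathbb P}(R)\le1/2$, then (7) gives $D_*(\mathbb P)\ge\frac14(1-e^{-R})\ge\frac18\min\{R,1\}$. Together with Theorem 4.1, this proves the lower bound.

For $R>1/2$, the upper bound follows from $c_X\le1/2$. For $R\le1/2$, let $n=\min\{d+1,\lfloor1/R\rfloor\}\ge2$ and $r=2/n$. Choose unit vectors $u_1,\dots,u_n\in T_zX$ with mutual inner products $-1/(n-1)$. Let $\mathbb P$ be uniform on the points $x_i=\exp_z(ru_i)$. Since $|x_ix_j|\ge r\|u_i-u_j\|>2R$ for $i\ne j$, we have $Q_{\mathbb P}(R)=1/n\le1/2$.

The open horoballs $U_i$ at $z$ with directions $-u_i$ are balanced, by (3) and $\sum_iu_i=0$. For $j\ne i$, the hyperbolic law of cosines gives
$$e^{b_i(x_j)}=\cosh r-\frac{\sinh r}{n-1}<1,$$
because $\tanh(r/2)<1/(n-1)$. So $\mathbb P(U_i)\ge1-1/n$, and $D_*(\mathbb P)\le1/n\le2\sigma$. ∎

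## Appendix E. Proofs in Section 6

### E.1. Proof of Theorem 6.1(1)

If $z_n\in\mu_*(\mathbb P_n)$ tends to infinity, then (2) gives
$$a_n:=D_*(\mathbb P_n)=D(z_n;\mathbb P_n)\le\varepsilon+o(1).\tag{13}$$
Theorem 4.1 then forces $\varepsilon\ge1/(d+1)$. The middle inequality holds because a sequence tending to $\xi$ tends to infinity.

For $\varepsilon>1/2$, take $\mathbb Q_n=\delta_{y_n}$ with $y_n\to\xi$. The point $y_n$ has depth at least $\varepsilon$. By (2) with $o=y_n$, every other point has depth at most $1-\varepsilon$. So $y_n$ is the median, and $\varepsilon^\xi_{\rm bd}(\mathbb P)\le1/2$. ∎

### E.2. Proof of Theorem 6.1(2)

Rescale so that $\kappa=1$. Suppose that $\varepsilon<1/2$ and that medians $z_n\in\mu_*(\mathbb P_n)$ tend to infinity. Pass to a subsequence with $z_n\to\zeta\in\partial X$, and choose $\theta<1$ with $(1-\varepsilon)\theta>\varepsilon$.

**Step 1: midpoints have positive depth.** Let $S=\operatorname{supp}\mathbb P$, and let $m$ be the midpoint of distinct points $p,p'\in S$. Put $\rho=\log\cosh(|pp'|/2)>0$. By (11),
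$$\max\{B_\xi(p),B_\xi(p')\}\ge B_\xi(m)+\rho\qquad\text{for all }\xi.\tag{14}$$
Thus every $H^+_{\xi,m}$ contains $B(p,\rho)$ or $B(p',\rho)$. Both balls have positive mass, so $D(m;\mathbb P)>0$.

**Step 2: choosing a competitor.** We find a point $m$ such that
$$D(m;\mathbb P)>0\quad\text{and}\quad\mathbb P(E)>\theta,\qquad\text{where }E=\{b_{\zeta,m}>0\}\cup\{m\}.$$
Let $t_0=\inf_SB_\zeta\in[-\infty,\infty)$ and $S_0=S\cap\{B_\zeta=t_0\}$. The following cases cover all possibilities.

- Suppose that $S_0$ contains two points. Let $m$ be their midpoint. By (14), $B_\zeta(m)<t_0$, so $\mathbb P(E)=1$.
- Suppose that $S_0$ is a single point of positive mass. Let $m$ be this point. Then $D(m;\mathbb P)\ge\mathbb P\{m\}>0$ and $\mathbb P(E)=1$.
- Suppose that $\mathbb P(S_0)=0$. Choose a real $t>t_0$ with $\mathbb P\{B_\zeta\le t\}<1-\theta$. The set $S\cap\{B_\zeta<t\}$ has positive mass, so it contains a point $p\notin S_0$. By the definition of $t_0$, it also contains a point $p'$ with $B_\zeta(p')<B_\zeta(p)$. Their midpoint $m$ satisfies $B_\zeta(m)<t$, so $\mathbb P(E)>\theta$.

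In the first and third cases, $D(m;\mathbb P)>0$ by Step 1.

**Step 3: comparison with $z_n$.** Since $D(m;\mathbb P_n)\le a_n$, there are $\xi_n\in\partial X$ with
$$\mathbb P_n(H^+_{\xi_n,m})\le a_n+1/n.\tag{15}$$
Pass to a subsequence with $\xi_n\to\eta$.

Suppose first that $\eta=\zeta$. Each point of $E$ lies in $H^+_{\xi_n,m}$ for all large $n$. Fatou's lemma and (15) give $\liminf a_n\ge(1-\varepsilon)\theta>\varepsilon$. This contradicts (13).

Suppose next that $\eta\ne\zeta$. The ray $\gamma_{m,\zeta}$ lies in a horoball centered at $\zeta$. By Lemma A.1(2), there is $T>0$ with $b_{\eta,m}(\gamma_{m,\zeta}(T))>1$. The point of $[m,z_n]$ at distance $T$ from $m$ converges to $\gamma_{m,\zeta}(T)$. By continuity and convexity, for large $n$,
$$b_{\xi_n,m}(z_n)\ge|mz_n|/T.$$
Thus $H^+_{\xi_n,z_n}$ is contained in $H^+_{\xi_n,m}$. It also misses $B(m,|mz_n|/T)$, so its $\mathbb P$-mass tends to zero. It follows that
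$$\begin{aligned}\mathbb P_n(H^+_{\xi_n,m})&\ge\mathbb P_n(H^+_{\xi_n,z_n})+(1-\varepsilon)\,\mathbb P\big(H^+_{\xi_n,m}\setminus H^+_{\xi_n,z_n}\big)\\&\ge a_n+(1-\varepsilon)D(m;\mathbb P)-o(1).\end{aligned}$$
This contradicts (15). Hence $\varepsilon_{\rm bd}(\mathbb P)\ge1/2$, and part (1) completes the proof. ∎

### E.3. Proof of Theorem 6.1(3)

Let $\angle$ be the angular metric on $\partial X$. For any base point $p$, the angle $\angle(\xi,\zeta)$ is the supremum over $s,t>0$ of the Euclidean comparison angles at $p$ between $\gamma_{p,\xi}(t)$ and $\gamma_{p,\zeta}(s)$ [2, II.9.5 and II.9.8]. In particular, it agrees with the Euclidean angle on the boundary of a flat.

If $\angle(\xi,\zeta)\le\pi/2$, then $|\gamma_{p,\xi}(t)\,\gamma_{p,\zeta}(s)|^2\le t^2+s^2$. Letting $t\to\infty$ gives
$$B_\xi(\gamma_{p,\zeta}(s))\le B_\xi(p)\qquad(p\in X,\ s\ge0).\tag{16}$$

**Step 1: a basis of directions close to one boundary point.** Fix $z\in X$. We use the restricted root decomposition
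$$T_zX=\mathfrak a\oplus\bigoplus_\lambda\mathfrak p_\lambda,$$
where $\mathfrak a$ is tangent to a maximal flat and includes any Euclidean factor [8]. If $h\in\ker\lambda\subset\mathfrak a$ and $w\in\mathfrak p_\lambda$ are unit vectors, then they are orthogonal and commute, so they are tangent to a flat plane.

Since $\dim\mathfrak a\ge2$, each of the finitely many kernels is nonzero. Choose a unit vector $u\in\mathfrak a$ orthogonal to none of them, and let $\zeta$ be the endpoint of its ray. Let $\Omega$ be the set of unit vectors at $z$ whose endpoints have angular distance less than $\pi/2$ from $\zeta$.

The set $\Omega$ contains an open hemisphere of $\mathfrak a$, so its span contains $\mathfrak a$. Given $\lambda$, choose a unit vector $h\in\ker\lambda$ with $\langle h,u\rangle>0$. For a unit vector $w\in\mathfrak p_\lambda$, the triangle inequality for $\angle$ shows that $h\cos\phi+w\sin\phi\in\Omega$ for small $\phi>0$. Hence the span of $\Omega$ contains every $\mathfrak p_\lambda$, and $\Omega$ contains a basis $v_1,\dots,v_d$ of $T_zX$.

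**Step 2: an escaping median.** Apply Lemma A.3 to this basis, and choose $p_i\in V_i$ for $0\le i\le d$. By (16), $y_n=\gamma_{p_0,\zeta}(n)$ lies in $V_0=U_1\cap\dots\cap U_d$ for all $n$.

Let $\mathbb P$ be uniform on $p_1,\dots,p_d$, and put
$$\mathbb P_n=\frac d{d+1}\,\mathbb P+\frac1{d+1}\,\delta_{y_n}.$$
Each $U_i$ has $\mathbb P_n$-mass $d/(d+1)$. By Proposition 3.2(1),
$$D_*(\mathbb P_n)\le\frac1{d+1}=\mathbb P_n\{y_n\}\le D(y_n;\mathbb P_n).$$
So $y_n\in\mu_*(\mathbb P_n)$, and $y_n$ tends to infinity. Therefore $\varepsilon_{\rm bd}(\mathbb P)\le1/(d+1)$, and part (1) gives equality. ∎
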